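# A Dimension-Free Limit on the Number of Blocks in the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

The *graphical lasso* can be computed quickly when its solution splits into many blocks. We ask how many blocks there can be, given $n$ observations on standardized Gaussian features, and show that there is a limit that involves neither the number of features nor their covariance matrix. The expected number of unconnected nodes at tuning parameter $\lambda$ is at most the reciprocal of the two-sided P-value of a correlation of $\lambda$ in $n+1$ observations. The same bound holds for the expected number of blocks, up to a factor that tends to one exponentially fast in $n$ for fixed $\lambda$. Independent features attain both bounds to within constant factors when $\lambda$ is bounded away from one. This determines the largest saving that block screening can deliver under any Gaussian model. The bounds are not consequences of sphere packing: deterministic data can violate them by orders of magnitude.

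**Key Words:** Anderson's inequality; Connected components; Correlation screening; Inverse covariance estimation; Single linkage; Spherical codes.

## 1. INTRODUCTION

Gaussian graphical models are routinely fitted to data with far more features than observations. Let $\mathbf X$ be an $n\times p$ matrix with independent $N(\mathbf 0,\boldsymbol\Sigma)$ rows, and let $\mathbf x_1,\dots,\mathbf x_p$ be its columns. It is usual to standardize the features, so that the empirical covariance matrix has entries

$$S_{ij}=\frac{\mathbf x_i^T\mathbf x_j}{\|\mathbf x_i\|\,\|\mathbf x_j\|}.\tag{1.1}$$

The graphical lasso (Yuan and Lin 2007; Friedman, Hastie, and Tibshirani 2008) then maximizes

$$\log\det\boldsymbol\Theta-\operatorname{tr}(\mathbf S\boldsymbol\Theta)-\lambda\|\boldsymbol\Theta\|_1\tag{1.2}$$

over positive definite matrices, and reads a graph off the nonzero entries of the solution.

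Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012) proved that this graph has the same connected components as the *thresholded graph*, which joins $i\ne j$ when $|S_{ij}|>\lambda$. We call these components *blocks* and denote them by $C_1,\dots,C_K$. We write $q$ for the number of *unconnected nodes*, that is, blocks of size one. Witten, Friedman, and Simon (2011) based two algorithms on this result. Their Algorithm 1 sets aside the unconnected nodes, and their Algorithm 2 treats every block separately. After a scan of $\mathbf S$, these replace an operation count of order $p^3$ by $(p-q)^3$ and $\sum_k|C_k|^3$, respectively.

Neither saving can be large unless $K$ is large, so it is natural to ask how large $K$ can be. For independent features, chance correlations merge the blocks once $p$ is large enough. However, it is conceivable that some carefully arranged dependence keeps the features apart. Here, we show that dependence can help very little.

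Let $\alpha_n(\lambda)$ be the probability that $|S_{12}|>\lambda$ for two independent features. This is the P-value of the usual $t$-test. With $\theta=\arccos\lambda$,

$$\alpha_n(\lambda)=\int_0^{\theta}\sin^{n-2}z\,dz\Big/\int_0^{\pi/2}\sin^{n-2}z\,dz.\tag{1.3}$$

We prove that for every $p$ and every $\boldsymbol\Sigma$,

$$E(q)\le\frac1{\alpha_{n+1}(\lambda)},\qquad E(K)\le\frac{1+8n^2\lambda^{n-1}}{\alpha_{n+1}(\lambda)}.\tag{1.4}$$

Conversely, a suitable number of independent features gives $E(q)\ge1/\{e\,\alpha_n(\lambda)\}$ and $E(K)\ge1/\{2\alpha_n(\lambda)\}$. For example, with $n=20$ and $\lambda=1/2$, no Gaussian model of any dimension yields more than 57 blocks on average.

The closest earlier work that we know of concerns correlation screening. Hero and Rajaratnam (2011) computed the expected number of connected nodes exactly for diagonal $\boldsymbol\Sigma$. They also found its limit, under regularity conditions, when $n$ is fixed and $\lambda\to1$ so fast that the expectation stays bounded. Among independent and identically distributed feature directions, they showed that the uniform distribution minimizes this limit. Wei, Rajaratnam, and Hero (2023) gave compound Poisson approximations under a sparsity condition on $\boldsymbol\Sigma$. Banerjee, El Ghaoui, and d'Aspremont (2008) used a $t$ quantile and a union bound to choose $\lambda$ so that true blocks are unlikely to be merged, and Tan, Witten, and Shojaie (2015) studied consistent recovery of the true blocks. In contrast, (1.4) holds at every tuning parameter value, in finite samples, and with no condition on the dependence.

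For arbitrary $\boldsymbol\Sigma$, one could instead use a packing argument. Features from distinct blocks span lines in $\mathbb R^n$ that are at least an angle $\theta$ apart, so $K$ is at most the size of a spherical code. But the bound of Kabatiansky and Levenshtein (1978) on such codes exceeds $1/\alpha_n(\lambda)$ by a factor exponential in $n$ (see Campos et al. 2023). Moreover, no better packing bound could give (1.4). The laminated lattice $\Lambda_{20}$ has 17,400 minimal vectors (Conway and Sloane 1999). Taking one from each antipodal pair gives a data matrix with $n=20$ and $q=8700$ at $\lambda=1/2$.

We bound the number of unconnected nodes in Section 2 and the number of blocks in Section 3, which also treats unstandardized features. Section 4 contains the matching lower bounds and the consequences for computation. We close with a discussion in Section 5.

## 2. A BOUND ON THE NUMBER OF UNCONNECTED NODES

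Throughout, $n\ge2$ and $\boldsymbol\Sigma$ is nonnegative definite with positive diagonal. Since (1.1) does not depend on the scales of the features, we take $\Sigma_{jj}=1$ for all $j$. If the columns are centered before (1.1) is computed, then the results apply with $n-1$ in place of $n$. Except in Theorem 3, we fix $0<\lambda<1$ and write

$$c=\lambda/\sqrt{1-\lambda^2},\qquad\alpha=\alpha_{n+1}(\lambda).$$

We let $\phi$ and $\bar\Phi$ denote the standard normal density and upper tail, and $f$ and $F$ the density and distribution function of $\chi_n$.

The proofs use one additional observation $\mathbf u\sim N(\mathbf 0,\boldsymbol\Sigma)$, independent of $\mathbf X$. We say that feature $j$ is *flagged* if $|u_j|>c\|\mathbf x_j\|$. This happens exactly when the vector $(u_j,\mathbf x_j)\in\mathbb R^{n+1}$ makes an angle less than $\theta$ with the first coordinate axis. Each feature is therefore flagged with probability $\alpha$. We will compare the chance that a node is unconnected with the chance that it is flagged by a wider margin than any other.

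Fix a feature $i$ and, suppressing the dependence on $i$, define

$$a_j=\mathbf x_j^T\mathbf x_i/\|\mathbf x_i\|,\qquad t_j=(\|\mathbf x_j\|^2-a_j^2)^{1/2},\qquad g_j=u_j-\Sigma_{ij}u_i.$$

Note that

$$|S_{ij}|\le\lambda\quad\text{if and only if}\quad|a_j|\le ct_j.\tag{2.1}$$

For a set $J$ of features not containing $i$, and numbers $\gamma,s\ge0$, let

$$h_i(r)=P\{|\Sigma_{ij}r+g_j|\le\max(\gamma t_j,s)\text{ for all }j\in J\}.\tag{2.2}$$

We will use the inequality of Anderson (1955): if $\mathbf g$ is a centered Gaussian vector, possibly singular, $B$ is a closed convex set with $B=-B$, and $\mathbf z$ is fixed, then $P(\mathbf g+r\mathbf z\in B)$ is even in $r$ and nonincreasing for $r\ge0$. Applying it after conditioning on one coordinate is an idea of Šidák (1967).

**Lemma 1.** *The variables $u_i$, $\mathbf x_i$, $\mathbf g$, and $\mathbf t$ are mutually independent, and $t_j<\|\mathbf x_j\|$ almost surely. The function $h_i$ is even and nonincreasing on $[0,\infty)$. Moreover,*

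$$P\{|a_j|\le\max(\gamma t_j,s)\text{ for all }j\in J\mid\|\mathbf x_i\|=r\}=h_i(r),\tag{2.3}$$

$$P\{|u_j|\le\max(\gamma\|\mathbf x_j\|,s)\text{ for all }j\in J\mid u_i=\pm r,\ \mathbf x_i\}\ge h_i(r).\tag{2.4}$$

*Relations (2.3) and (2.4) remain valid if $s$ is set equal to $r$ in them and in (2.2).*

**Proof:** Let $\mathbf E$ be the matrix with columns $\mathbf x_j-\Sigma_{ij}\mathbf x_i$. It is independent of $\mathbf x_i$, and its rows are independent copies of $\mathbf g$. Let $\mathbf O$ be an orthogonal matrix, depending only on $\mathbf x_i$, whose first row is $\mathbf x_i^T/\|\mathbf x_i\|$. Given $\mathbf x_i$, the matrix $\mathbf{OE}$ has the same law as $\mathbf E$. Its first row is $(a_j-\Sigma_{ij}\|\mathbf x_i\|)_j$, and $t_j$ is the length of the remainder of its $j$th column.

It follows that $\mathbf x_i$, this first row, and $\mathbf t$ are mutually independent, and that the first row is distributed as $\mathbf g$. In particular $a_j\neq0$ almost surely, so $t_j<\|\mathbf x_j\|$. Since $\mathbf g$, $u_i$, and $\mathbf X$ are mutually independent, the stated independence follows too.

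Thus the conditional law of $(\mathbf a,\mathbf t)$ given $\|\mathbf x_i\|=r$ is the law of $((\Sigma_{ij}r+g_j)_j,\mathbf t)$. So is the conditional law of $(\mathbf u,\mathbf t)$ given $u_i=r$ and $\mathbf x_i$. Anderson's inequality, applied conditionally on $\mathbf t$, shows that $h_i$ is even and nonincreasing. The two conditional laws now give (2.3) and, because $t_j\le\|\mathbf x_j\|$, also (2.4). □

We can now prove the first bound in (1.4), in a slightly stronger form.

**Theorem 1.** *Let $Q$ be the probability that at least one feature is flagged. For every $p$ and $\boldsymbol\Sigma$,*

$$E(q)\le Q/\alpha\le1/\alpha.$$

**Proof:** Take $J=\{j:j\ne i\}$, $\gamma=c$, and $s=0$ in (2.2). By (2.1) and (2.3), node $i$ is unconnected with probability $E\,h_i(\chi_n)$.

Let $\Delta_j=|u_j|-c\|\mathbf x_j\|$, and let $D_i$ be the event that $\Delta_i>0$ and

$$\big|\Sigma_{ij}\operatorname{sign}(u_i)\,c\|\mathbf x_i\|+g_j\big|\le ct_j\quad\text{for all }j\ne i.$$

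First, we show that $D_1,\dots,D_p$ are disjoint up to null sets. We can write

$$u_j=\Sigma_{ij}\operatorname{sign}(u_i)(c\|\mathbf x_i\|+\Delta_i)+g_j.$$

On $D_i$, this gives $|u_j|\le ct_j+\Delta_i<c\|\mathbf x_j\|+\Delta_i$ for $j\neq i$. Hence $i$ is the unique maximizer of $\Delta_j$. Since $i$ is also flagged,

$$\sum_iP(D_i)\le Q.\tag{2.5}$$

Next, we bound $P(D_i)$ from below. Conditioning on $(u_i,\mathbf x_i)$ and using Lemma 1,

$$P(D_i)=E\{1_{\Delta_i>0}\,h_i(c\|\mathbf x_i\|)\}=\alpha\,E\,h_i(Y),$$

where $Y$ has the law of $c\|\mathbf x_i\|$ given that $i$ is flagged. The density of $Y$ is proportional to $y^{n-1}e^{-y^2/(2c^2)}\bar\Phi(y)$. Its ratio to $f(y)$ is therefore proportional to

$$e^{-y^2/(2c^2)}\,\bar\Phi(y)/\phi(y).$$

This is decreasing, because the Mills ratio $\bar\Phi/\phi$ is decreasing. So $Y$ is stochastically smaller than $\chi_n$. As $h_i$ is nonincreasing,

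$$P(D_i)\ge\alpha\,E\,h_i(\chi_n)=\alpha\,P(\text{node }i\text{ is unconnected}).$$

Summing over $i$ and using (2.5) completes the proof. □

For fixed $\mathbf X$, the events $D_i$ lie in the prisms erected on the faces of the box $\{|u_j|\le c\|\mathbf x_j\|\text{ for all }j\}$. The disjointness of such prisms is the device used by Ball (1993) and Nazarov (2003) to bound the Gaussian perimeter of a convex set. The ratio $Q/\alpha$ also has a familiar meaning. It is a familywise error rate divided by the level of a single test, or an *effective number of tests*.

Theorem 1 extends from unconnected nodes to all nodes of low degree.

**Corollary 1.** *For each integer $k\ge1$, the expected number of nodes with fewer than $k$ neighbors in the thresholded graph is at most $ek/\alpha$. In particular, this bounds the expected number of nodes in blocks of size at most $k$.*

**Proof:** Retain each feature independently with probability $1/k$. A node with fewer than $k$ neighbors is retained and left unconnected with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Now apply Theorem 1 conditionally on the retained set. □

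## 3. A BOUND ON THE NUMBER OF BLOCKS

Summing Corollary 1 over dyadic ranges of block sizes gives a bound on $E(K)$ that grows like $\log p$. To remove the dependence on $p$, we will choose a representative of each block and apply Lemma 1 to it. Blocks whose columns are all unusually short need separate treatment. We begin with three elementary lemmas.

**Lemma 2.** *The following inequalities hold:*

$$(\pi n)^{-1/2}(1-\lambda^2)^{n/2}\le\alpha\le(1-\lambda^2)^{n/2},\tag{3.1}$$

$$1\le\frac{\alpha_n(\lambda)}{\alpha}\le\frac{n}{(n-1)\sqrt{1-\lambda^2}},\tag{3.2}$$

$$\alpha_n(\lambda)\le2^{n-1}\alpha_n(\cos(\theta/2)).\tag{3.3}$$

**Proof:** In formula (1.3) for $\alpha=\alpha_{n+1}(\lambda)$, the numerator is at least $\sin^n\theta/n$. The denominator is at most $\{\pi/(2n-2)\}^{1/2}\le(\pi/n)^{1/2}$ by Wallis's formula. Also,

$$\alpha=E\,2\bar\Phi(c\chi_n)\le E\,e^{-c^2\chi_n^2/2}=(1-\lambda^2)^{n/2}.$$

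This proves (3.1).

The first inequality in (3.2) holds because $\chi_{n-1}$ is stochastically smaller than $\chi_n$. For the second, note that the denominator of (1.3) decreases with $n$. Hence $\alpha/\alpha_n(\lambda)$ is at least the mean of the density proportional to $v^{n-2}(1-v^2)^{-1/2}$ on $(0,\sin\theta)$. Dropping the increasing factor $(1-v^2)^{-1/2}$ lowers this mean to $(1-1/n)\sin\theta$.

Finally, (3.3) follows from (1.3) and the inequality $\sin2z\le2\sin z$. □

Define

$$w(r)=2\phi(r)F(r/c),\qquad\psi(r)=f(r)/w(r).$$

Here $w(r)\,dr$ is the probability that feature $i$ is flagged with $|u_i|\in dr$, so $\int_0^\infty w=\alpha$.

**Lemma 3.** *There is an $r_0>0$ such that $\psi(r)\le6nc^n/r$ for $0<r\le r_0$, and*

$$\int_{r_0}^\infty hf\le\frac1\alpha\int_{r_0}^\infty hw\tag{3.4}$$

*for every nonnegative nonincreasing function $h$.*

**Proof:** Put $x=r/c$. Integrating the identity $\{xf(x)\}'=(n-x^2)f(x)$ gives

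$$xf(x)/F(x)=n-E(\chi_n^2\mid\chi_n\le x).\tag{3.5}$$

Since $\psi(r)$ is proportional to $r^{n-1}/F(x)$, it follows that

$$r\psi'(r)/\psi(r)=E(\chi_n^2\mid\chi_n\le x)-1.$$

The right side increases with $x$, starting from $-1$. It also increases with $n$, by the monotone likelihood ratio property. At $n=2$ and $x=\sqrt3$ it equals $1-3/(e^{3/2}-1)>0$. Thus $\psi$ decreases from $+\infty$ to a minimum at some $r_*\le\sqrt3c$, and increases afterwards.

The function $f-w/\alpha=w(\psi-1/\alpha)$ has integral zero. So there is a first point $r_0\le r_*$ at which $\psi=1/\alpha$. The function is positive on $(0,r_0)$, and therefore has a negative integral over $(r_0,\infty)$. On that interval it is first nonpositive and then nonnegative. Hence $\int_{r_0}^r(f-w/\alpha)\le0$ for every $r\in[r_0,\infty]$. Writing $h$ as a mixture of indicators of intervals $(r_0,r)$ gives (3.4).

Lastly, (3.5) gives $F(x)\ge xf(x)/n$. For $r\le r_0$ we have $x^2\le3$, so

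$$\psi(r)\le\sqrt{\pi/2}\;e^{x^2/2}\,nc^n/r\le6nc^n/r.\qquad\square$$

**Lemma 4.** *Let $z_1,\dots,z_p$ each be standard normal, and let $(b_1,\dots,b_p)$ be a nonnegative random vector independent of $(z_1,\dots,z_p)$. Put $M=\max\{|z_j|:|z_j|>b_j\}$, with $M=0$ if the set is empty. Then $P(0<M\le r)\le r$.*

**Proof:** Let $l$ be the first index minimizing $b_j$, and suppose that $M=|z_i|>b_i$. Either $|z_l|>b_l$, in which case $|z_l|\le M$, or else $|z_l|\le b_l\le b_i<M$. So $0<M\le r$ implies $|z_l|\le r$. As $l$ is independent of $(z_1,\dots,z_p)$, this has probability at most $2\phi(0)r\le r$. □

**Theorem 2.** *For every $p$ and $\boldsymbol\Sigma$,*

$$E(K)\le(1+8n^2\lambda^{n-1})/\alpha.$$

**Proof:** Deleting one of two perfectly correlated features does not change $K$. We may therefore assume that $|\Sigma_{ij}|<1$ for $i\ne j$, so that the $|u_j|$ are almost surely distinct. Define the *height* of a block to be the largest $\|\mathbf x_j\|$ in it, and set $\varepsilon=(\lambda/2)^n$. We count three kinds of blocks, which together include all of them.

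*Blocks of height greater than $r_0$.* Represent such a block by its first feature $i$ with $\|\mathbf x_i\|>r_0$. Every $j<i$ either lies in another block or has $\|\mathbf x_j\|\le r_0$. In both cases $|a_j|\le\max(ct_j,r_0)$. Take $J=\{j:j<i\}$, $\gamma=c$, and $s=r_0$ in (2.2). By (2.3) and (3.4), the expected number of these blocks is at most

$$\sum_i\int_{r_0}^\infty h_if\le\frac1\alpha\sum_i\int_{r_0}^\infty h_iw.$$

By (2.4), the $i$th integral on the right is at most the probability that $i$ is the first index with $|u_i|>\max(c\|\mathbf x_i\|,r_0)$. These events are disjoint, so the contribution is at most $1/\alpha$.

*Blocks of height in $(\varepsilon,r_0]$.* Suppose that $\varepsilon<r_0$, since otherwise there are none. Represent such a block by a feature $i$ of greatest length. Then $|a_j|\le\max(ct_j,\|\mathbf x_i\|)$ for all $j\ne i$. Let $\tilde h_i(r)$ denote (2.2) with $J=\{j:j\neq i\}$, $\gamma=c$, and $s=r$. By (2.3), the expected number of these blocks is at most

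$$\sum_i\int_\varepsilon^{r_0}\tilde h_if=\sum_i\int_\varepsilon^{r_0}\psi\,\tilde h_i\,w.\tag{3.6}$$

Let $M$ be the largest $|u_j|$ among flagged features, with $M=0$ if there are none. If $i$ is flagged and $|u_j|\le\max(c\|\mathbf x_j\|,|u_i|)$ for all $j\neq i$, then $i$ is the unique feature attaining $M$. So (2.4) bounds (3.6) by

$$E\{\psi(M)1_{\varepsilon<M\le r_0}\}\le6nc^n\,E(M^{-1}1_{M>\varepsilon}).$$

By Lemma 4,

$$E(M^{-1}1_{M>\varepsilon})\le1+\int_\varepsilon^1\frac{P(0<M\le r)}{r^2}\,dr\le1+n\log(2/\lambda).$$

Since $c^n\le\lambda^n/\alpha$ by (3.1), the contribution is at most $6n\lambda^n\{1+n\log(2/\lambda)\}/\alpha$.

*Blocks of height at most $\varepsilon$.* Let $N$ be the number of these blocks. Draw a uniform unit vector $\mathbf y\in\mathbb R^n$ independently of $\mathbf X$. Call feature $j$ *near* if the lines spanned by $\mathbf x_j$ and $\mathbf y$ make an angle less than $\theta/2$. Any two near features have $|S_{ij}|>\lambda$, so all near features lie in one block.

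Let $A$ be the event that some feature is near and that every near feature has length at most $\varepsilon$. Given $\mathbf X$, choose one feature from each of the $N$ blocks. The events that these features are near are disjoint, each has probability $\alpha_n(\cos(\theta/2))$, and each implies $A$. Therefore

$$E(N)\,\alpha_n(\cos(\theta/2))\le P(A).$$

By rotational invariance, we may compute $P(A)$ with $\mathbf y$ equal to the first coordinate vector. Feature $j$ is then near exactly when $|X_{1j}|>b_j$, where $b_j$ is $\cot(\theta/2)$ times the length of the last $n-1$ entries of $\mathbf x_j$. Lemma 4 gives $P(A)\le\varepsilon$. By (3.2) and (3.3), we obtain $E(N)\le\lambda^n/(2\alpha)$.

Adding the three contributions and using $\lambda\log(2/\lambda)\le2/e$,

$$\alpha E(K)\le1+\lambda^{n-1}(6n+12n^2/e+1/2)\le1+8n^2\lambda^{n-1}.\qquad\square$$

Without standardization, $E(q)$ has no bound in terms of $n$ and $\lambda$ alone. Any column shorter than $n\lambda/\max_j\|\mathbf x_j\|$ is then unconnected, and for $\boldsymbol\Sigma=\mathbf I$ the number of such columns diverges with $p$. The remaining blocks, however, obey a bound of the same kind as before.

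**Theorem 3.** *Let $\mathbf S=\mathbf X^T\mathbf X/n$ and $\lambda>0$. For every $p$ and every $\boldsymbol\Sigma$ with unit diagonal,*

$$E(K-q)\le P(\chi_n^2>n\lambda)\big/P(\chi_1^2>n\lambda).\tag{3.7}$$

*For $\lambda>1$, some $p$ and $\boldsymbol\Sigma$ attain this bound up to a factor depending only on $\lambda$.*

**Proof:** Put $b=\sqrt{n\lambda}$. By the Cauchy–Schwarz inequality, a block with two or more nodes contains a feature with $\|\mathbf x_i\|>b$. Represent the block by the first such feature. For $j<i$, either $\|\mathbf x_j\|\le b$, or $j$ lies in another block and $|a_j|\le b^2/\|\mathbf x_i\|$. In both cases $|a_j|\le b$.

Take $J=\{j:j<i\}$, $\gamma=0$, and $s=b$ in (2.2). Since $h_i$ is nonincreasing and $f/\phi$ is increasing,

$$E(K-q)\le\sum_i\int_b^\infty h_if\le\frac{P(\chi_n>b)}{P(\chi_1>b)}\sum_i\int_b^\infty2h_i\phi.$$

By (2.4), the last integral is at most the probability that $i$ is the first index with $|u_i|>b$. This proves (3.7).

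Now let $\lambda>1$, so that $b^2>2$ and $\beta=P(\chi_1>b)<0.16$. Take $m=\lceil1/\beta\rceil$ independent features and list each one twice. Suppose that $b<\|\mathbf x_i\|\le b+1/b$. Then $i$ is joined to its copy. Given $\mathbf x_i$, each of the other $m-1$ originals is joined to $i$ independently, with probability at most

$$2\bar\Phi(b-1/b)\le e^{1+1/b^2}\beta\le5\beta.$$

Here we used $\phi/\bar\Phi\le b+1/b$ on $(0,b]$. So $i$ and its copy form a block with conditional probability at least $(1-5\beta)^{1/\beta}$, which exceeds a positive absolute constant.

Finally, $f(r+1/b)\le e^{-(1-1/\lambda)}f(r)$ for $r\ge b$. Hence

$$P(b<\chi_n\le b+1/b)\ge\{1-e^{-(1-1/\lambda)}\}P(\chi_n>b).$$

Summing over the $m$ originals proves the claim. □

## 4. SHARPNESS AND COMPUTATIONAL CONSEQUENCES

We return to standardized features. The next result shows that independent features come close to the bounds of Theorems 1 and 2.

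**Theorem 4.** *If $\boldsymbol\Sigma=\mathbf I$ and $p=\lfloor1/\alpha_n(\lambda)\rfloor$, then*

$$E(q)\ge\frac1{e\,\alpha_n(\lambda)},\qquad E(K)\ge\frac1{2\alpha_n(\lambda)}.$$

*Consequently, for each $\lambda_0<1$, the suprema of $E(q)$ and $E(K)$ over all $p$ and $\boldsymbol\Sigma$ are both of exact order $1/\alpha_n(\lambda)$, uniformly in $n\ge2$ and $0<\lambda\le\lambda_0$.*

**Proof:** Write $a=\alpha_n(\lambda)$, so that $1/(p+1)<a\le1/p$. Given $\mathbf x_i$, the edges at node $i$ appear independently with probability $a$. Thus $aE(q)=pa(1-a)^{p-1}$. This expression increases in $a$ on $(0,1/p]$, so it is at least $\{p/(p+1)\}^p\ge1/e$.

Each edge reduces the number of components by at most one, so

$$E(K)\ge p-p(p-1)a/2\ge(p+1)/2\ge1/(2a).$$

The last assertion follows from Theorems 1 and 2 and from (3.2), since $n^2\lambda_0^{n-1}$ is bounded. □

For fixed $\lambda$ and $n\to\infty$, the upper and lower bounds on the largest possible $E(K)$ differ by a factor of at most $\{2+o(1)\}/\sqrt{1-\lambda^2}$. Table 1 compares the bounds on $E(q)$ at $n=20$, the sample size in the timing study of Witten, Friedman, and Simon (2011). For instance, if 30,000 features are analyzed with $\lambda=0.7$, then on average fewer than 12% of them are unconnected, whatever their covariance matrix.

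**Table 1.** Expected number of unconnected nodes with $n=20$, evaluated from (1.3) to three significant figures.

| $\lambda$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.75 |
|---|---|---|---|---|---|
| Upper bound for all $p$ and $\boldsymbol\Sigma$ (Theorem 1) | 15.4 | 56.2 | 317 | 3480 | 17,100 |
| Value for $\boldsymbol\Sigma=\mathbf I$ and $p=\lfloor1/\alpha_n(\lambda)\rfloor$ | 5.28 | 17.7 | 91.3 | 895 | 4070 |

We next determine the smallest expected operation count that Algorithm 2 can have with a given number of features.

**Corollary 2.** *For every $p$,*

$$\max\{p,\ p^3\alpha_{n+1}(\lambda)^2/60\}\le\inf_{\boldsymbol\Sigma}E\sum_{k=1}^K|C_k|^3\le256\max\{p,\ p^3\alpha_n(\lambda)^2\}.$$

**Proof:** Each node contributes the square of the size of its block to $\sum_k|C_k|^3$, so the sum is at least $p$. By Corollary 1, an average of at least $p/2$ nodes lie in blocks larger than $p\alpha/(2e)$. The expected sum is therefore at least $p^3\alpha^2/(8e^2)$, which proves the lower bound.

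For the upper bound, write $a=\alpha_n(\lambda)$ and begin with $m=\min\{p,\lceil1/(2a)\rceil\}$ independent features. A given tree with $l$ edges is contained in their thresholded graph with probability $a^l$, as one sees by removing leaves one at a time. The sum of cubed block sizes counts the ordered triples of nodes that share a block. Each such triple is joined by a tree made of three paths, possibly of length zero, from a common center. The expected sum is thus at most

$$m\Big[\sum_{l\ge0}\{(m-1)a\}^l\Big]^3\le8m.$$

Now list each feature at most $\lceil p/m\rceil\le2p/m$ times, to obtain $p$ features in all. The expected sum becomes at most $64p^3/m^2\le256\max(p,p^3a^2)$. □

So for $\lambda$ bounded away from one and $p\ge1/\alpha_n(\lambda)$, the largest factor by which Algorithm 2 can reduce the expected count below $p^3$ is of order $\alpha_n(\lambda)^{-2}$. Algorithm 1 is more limited. By Theorem 1 and Jensen's inequality, $E(p-q)^3\ge(p-1/\alpha)^3$, so its relative saving vanishes as $p\alpha\to\infty$.

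In practice, $\lambda$ is often chosen from the data so as to leave a prescribed number of nodes unconnected. Our bounds apply to such choices as well, because $q$ is monotone in $\lambda$.

**Corollary 3.** *Fix $k\ge1$ and $0<\delta<1$. For every $p$ and $\boldsymbol\Sigma$, with probability at least $1-\delta$, every $\lambda\in(0,1)$ that leaves $k$ or more nodes unconnected satisfies*

$$\lambda^2>1-\{\sqrt{\pi n}/(\delta k)\}^{2/n}.$$

**Proof:** We may suppose that the right side is positive, and call it $\lambda_1^2$. If the conclusion fails, then $q\ge k$ at $\lambda_1$ by monotonicity. At $\lambda_1$, Theorem 1 and (3.1) give $E(q)\le\delta k$. The result follows from Markov's inequality. □

## 5. DISCUSSION

We have shown that the sample size and the tuning parameter alone limit the number of blocks in the graphical lasso solution. Up to the factors given above, the limit is the reciprocal of a P-value, and it can be evaluated before any data are collected. It applies equally to other procedures that partition the features by thresholding absolute correlations, such as single linkage clustering.

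The results also have a geometric reading. The columns of $\mathbf X$ are the images of an arbitrary set of vectors under a Gaussian random linear map to $\mathbb R^n$. The number $1/\alpha_n(\lambda)$ is how many lines at mutual angles of at least $\theta$ one is guaranteed by choosing them greedily. However the original vectors are arranged, the expected number of their images that are separated from all the others is at most the greedy guarantee in one dimension higher.

Some questions remain open. We have not determined the exact suprema of $E(q)$ and $E(K)$, or whether the additional observation in $\alpha_{n+1}(\lambda)$ is needed. This matters most for $\lambda$ near one, where the ratio in (3.2) is large. In that range the factor $1+8n^2\lambda^{n-1}$ in Theorem 2 can also be of order $n^2$, and we do not know whether it can be removed. Finally, Lemma 1 relies on normality, and other distributions would require a different argument.
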